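\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\newcommand{\one}{{\bf 1}}

\title{\bf\Large Typical sub-Riemannian distance on $SU(n)$ and asymptotically time optimal control of quantum ladder systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimum time problem for the evolution operator of an $n$-level quantum system in which each level is coupled to the next one by a complex control, and the vector of controls has Euclidean norm at most one. For $n=3$ this is the $\Lambda$-system. For $n\geq4$ it is no longer a $K-P$ problem. We find the leading term of the minimum time, as $n\to\infty$, for typical final conditions. Let $\tau_n=\pi\sqrt{n(n^2-1)/24}$, which is the time needed to reverse the order of the levels. Outside a subset of $SU(n)$ whose Haar measure tends to zero, the minimum time is $(1+o(1))\tau_n$, and an explicit family of controls reaches the final condition exactly in such a time. Every element of $SU(n)$ can be reached within an error $\varepsilon$ in time $(1+o(1))\tau_n$, provided that $\log(1/\varepsilon)=o(n/\log n)$, and for typical final conditions no control with vanishing error is asymptotically faster. For typical final conditions we also prove that the time averaged power of every optimal control has, in the limit, the same parabolic distribution over the transitions. The proofs use an action of $GL(n,\mathbb C)$ on the admissible trajectories.
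\end{abstract}

\section{Introduction}

Consider a quantum system with $n\geq 2$ levels whose energy level diagram is a {\it ladder}: level $k$ is coupled to level $k+1$ by a field whose amplitude and phase can be chosen, and there are no other couplings. The evolution operator $X$ obeys
\begin{equation}\label{drift}
\dot X=AX+P(u)X,\qquad X(0)=\one,\qquad
P(u):=\sum_{k=1}^{n-1}\left(u_kE_{k+1,k}-\bar u_kE_{k,k+1}\right).
\end{equation}
Here $A\in\mathfrak{su}(n)$ is diagonal, the $E_{j,k}$ are the matrix units, and the controls $u_k=u_k(t)$ are measurable complex functions with
\begin{equation}\label{bound}
|u|^2:=\sum_{k=1}^{n-1}|u_k|^2\leq1.
\end{equation}
Any other value of the bound amounts to a change of the unit of time. The same equation describes one excitation in a chain of qubits, or light in an array of coupled waveguides. The substitution $X=e^{At}U$ only changes the phases of the $u_k$'s, and it gives the driftless system
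\begin{equation}\label{system}
\dot U=P(u)U,\qquad U(0)=\one.
\end{equation}
We denote by $T(U_f)$ the minimum time in which (\ref{system}) can be driven to a {\it gate} $U_f\in SU(n)$ under (\ref{bound}). This is a sub-Riemannian distance between $\one$ and $U_f$.

For $n=2$ the function $T$ is known \cite{BR}. For $n=3$ the ladder is the $\Lambda$-system, the middle level playing the role of the excited state. The matrices $P(u)$ then form the $\mathcal P$ part of a Cartan decomposition, so that one has a $K-P$ {\it problem} and the extremals are products of two exponentials. This was used by Boscain, Chambrion and Gauthier \cite{BCG} for the transfer of population. Albertini, D'Alessandro and Sheller \cite{ADS}, whose paper is our starting point, combined it with the symmetry reduction of \cite{AD} and obtained the optimal control for a family of gates on the two lower levels. They end by pointing to systems with more levels and other couplings, and observe that a $K-P$ problem bounds from below the time needed with fewer controls.

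The ladder is the basic example of such a system. It has $2(n-1)$ real controls, as many as the $n$-level system of \cite{ADS}, where one level is coupled to all the others. For $n\geq4$ the $K-P$ structure is lost, since double brackets of the $P(u)$'s couple level $1$ to level $4$. The $K-P$ problem which couples all even levels to all odd levels contains the ladder, but its minimum times are only of order $\sqrt n$ (Remark \ref{KP}).

Work on long ladders has mostly concerned the transfer of one state. Boscain and Charlot \cite{BC} studied the resonance of minimizers. Stepanenko, Chernova and Gorlach \cite{SCG} found numerically that, under (\ref{bound}), the transfer from the first level to the last one takes a time of about $1.13\,n$. The constant control $u_k\propto\sqrt{k(n-k)}$ of \cite{CS}, \cite{CDEL} reverses the order of all the levels, and it takes the time
\begin{equation}\label{tau}
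\tau_n:=\pi\sqrt{\frac{n(n^2-1)}{24}}.
\end{equation}
For general gates, the decomposition into $n$ layers of two level rotations of Clements et al.\ \cite{Clements} gives $T\leq(\sqrt3+o(1))\tau_n$. The usual speed limit argument, applied to the observable `number of the level', gives $T\geq(\frac12-o(1))\tau_n$ for a random gate. Other bounds on control times, in various models, are in \cite{AC}, \cite{LARR}, \cite{LABR}. Fang \cite{Fang} has recently found the leading term of the distance to a random gate for a Riemannian metric of Nielsen type. To our knowledge, neither the leading term of $T$ nor an asymptotically optimal control was known for the ladder.

The purpose of this paper is to find both, for typical gates. We prove that, if $U_f$ is distributed according to the Haar measure, then
\[
\frac{T(U_f)}{n^{3/2}}\longrightarrow\frac{\pi}{\sqrt{24}}\qquad\text{in probability, as }n\to\infty.
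\]
Thus a typical gate takes as long as the reversal of the ladder. Conversely, prescribing all of its $n^2-1$ parameters costs, to leading order, no more than that single constant pulse. The result comes from a deterministic estimate (Theorem \ref{main}), whose hypothesis can be checked by Gaussian elimination on $U_f$. It also implies that $(1+o(1))\tau_n$ is the worst case time over {\it all} gates, when the final error $\varepsilon$ is allowed to tend to zero with $\log(1/\varepsilon)=o(n/\log n)$. We do not determine the worst case time for zero error. A diagonal drift changes the minimum time by $O(\sqrt n)$, so these asymptotic statements hold for (\ref{drift}) as well.

We do not integrate the equations of the Maximum Principle. In place of the compact symmetry group of \cite{AD}, \cite{ADS}, we use the group $GL(n,\mathbb C)$, which maps admissible trajectories to admissible trajectories but changes their length. A single function on this group gives the lower bound on the time and controls this change of length.

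Section \ref{prelim} contains the notation and some elementary estimates. In section \ref{lower} we prove the lower bound, and in section \ref{upper} we construct the controls and obtain Theorem \ref{main}. We apply it to random gates and to the approximation of arbitrary gates in section \ref{typical}. In section \ref{profile} we find how optimal controls distribute their power. Section \ref{concl} has a summary of the procedure, an example and a discussion. Two proofs are given in the Appendix.

\section{Elementary estimates and two invariants of the final condition}\label{prelim}

We write $\|\cdot\|$ for the operator norm and $\|C\|_F^2:=\Tr(CC^\dagger)$. The {\it length} of a control, not necessarily satisfying (\ref{bound}), is $\int|u|\,dt$. By a change of time, $T(U_f)$ is the least length of a control which drives (\ref{system}) to $U_f$. Concatenation of controls gives $T(UV)\leq T(U)+T(V)$. We may also use the equation
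\begin{equation}\label{left}
\dot W=WP(u),\qquad W(0)=\one,
\end{equation}
in place of (\ref{system}). In fact, if $W$ solves (\ref{left}) on $[0,t_f]$, then $U(t):=W(t_f-t)^{-1}W(t_f)$ solves (\ref{system}) with the control $u(t_f-t)$, and has the same final value.

\begin{lemma}\label{diagonal}
Every diagonal $D\in SU(n)$ has $T(D)\leq t_0:=\pi\sqrt{2(n-1)}$, and $t_0\leq7\tau_n/n$. For every diagonal drift and every $U_f$, the minimum time to reach $U_f$ for (\ref{drift}) differs from $T(U_f)$ by at most $t_0$.
\end{lemma}

\begin{proof}
On the levels $k,k+1$, apply $u_k=1$ and then $u_k=-e^{-i\chi}$, each for a time $\pi/2$. The result is $\diag(e^{i\chi},e^{-i\chi})$. The matrix $D$ is a product of such gates, one for each $k$. If $q$ of them act on disjoint pairs of levels, they can be performed together with length $\pi\sqrt q$. Treating the odd $k$'s and then the even $k$'s gives a length at most $t_0$. Moreover $(t_0/\tau_n)^2=48/(n(n+1))$.

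System (\ref{drift}) can be at $U_f$ at time $t$ if and only if $T(e^{-At}U_f)\leq t$, because the control may be set to zero. This inequality holds for $t=T(U_f)+t_0$, and it implies $t\geq T(U_f)-t_0$.
\end{proof}

\begin{remark}\label{KP}
Suppose that every even level is coupled to every odd level, with the same Euclidean bound. This is a $K-P$ problem. Every gate is of the form $Ke^{P}$, where $e^P$ is reached by a constant control of length at most $\frac\pi2\sqrt{n/2}$, and $K$ is conjugate to a diagonal matrix by a symmetry of the problem. By Lemma \ref{diagonal}, all its minimum times are $O(\sqrt n)$.
\end{remark}

Let
\[
x_j:=j-\frac{n+1}2,\qquad Z:=\diag(x_1,\dots,x_n),\qquad
\omega^2:=\|Z\|_F^2=\frac{n(n^2-1)}{12},\qquad p_k:=\frac{k(n-k)}{2\omega^2}.
\]
We shall use the identities
\begin{equation}\label{sums}
\tau_n=\frac{\pi\omega}{\sqrt2},\qquad
-\sum_{j\leq k}x_j=\sum_{j>k}x_j=\sum_{j>n-k}x_j=\omega^2p_k,\qquad
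\sum_{k=1}^{n-1}p_k=1.
\end{equation}
Define
\[
J:=\sum_{k=1}^{n-1}\sqrt{k(n-k)}\,E_{k+1,k},\qquad S(\varphi):=e^{\frac\varphi2(J-J^\dagger)}.
\]
Then $S(\varphi)$ is reached by a constant control of length $\varphi\tau_n/\pi$. We have $[Z,J]=J$ and $[J,J^\dagger]=2Z$, so these matrices generate the $n$-dimensional irreducible representation of $SL(2,\mathbb C)$. Identities among their exponentials can therefore be checked for $n=2$. In this way one finds, for $0\leq\varphi<\pi$,
\begin{equation}\label{gauss}
S(\varphi)=e^{yJ}(1+y^2)^Ze^{-yJ^\dagger},\qquad y:=\tan\frac\varphi2,
\end{equation}
and $S(\pi)ZS(\pi)^{-1}=-Z$. In particular $S(\pi)$ is antidiagonal.

Every $G\in GL(n,\mathbb C)$ has a unique factorization $G=QR$, with $Q$ unitary and $R$ upper triangular with positive diagonal. The $R_{jj}$'s are the eigenvalues of $R$, so they lie between the extreme singular values of $G$. Let $D_k(G)=R_{11}^2\cdots R_{kk}^2$ be the Gram determinant of the first $k$ columns of $G$. The function mentioned in the introduction is
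\[
\Psi(G):=\frac12\sum_{k=1}^{n-1}\log D_k(G).
\]

We attach two numbers to a unitary matrix $U$. Let $\Delta_k(U)$ be the determinant of the $k\times k$ block in its lower left corner, and set
\[
m(U):=-\sum_{k=1}^{n-1}\log|\Delta_k(U)|^2\in[0,\infty].
\]
Let $M$ be the matrix with ones on the antidiagonal and zeros elsewhere. If no $\Delta_k(U)$ vanishes, Gaussian elimination without pivoting gives a unique factorization
\begin{equation}\label{LU}
MU=Lb,
\end{equation}
with $L$ lower triangular with unit diagonal and $b$ upper triangular. With $e_j$ the standard basis vectors, we set
\[
\rho(U):=\sum_{j=1}^n\log|Le_j|^2\geq0,
\]
and $\rho(U):=\infty$ if (\ref{LU}) does not exist. The definition of $\rho$ applies to any invertible matrix, and $\rho$ does not change under right multiplication by invertible upper triangular matrices.

\begin{lemma}\label{mrho}
For every unitary $U$ we have $m(U)\leq(n-1)\rho(U)$.
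\end{lemma}

\begin{proof}
By (\ref{LU}), $|\Delta_k(U)|=|b_{11}\cdots b_{kk}|$, so that $1=D_k(MU)=D_k(L)|\Delta_k(U)|^2$. Hadamard's inequality gives $D_k(L)\leq\prod_{j\leq k}|Le_j|^2\leq e^{\rho(U)}$.
\end{proof}

\section{A lower bound on the minimum time}\label{lower}

Along a trajectory of (\ref{system}), the matrix $U^\dagger ZU$ moves on a sphere of radius $\omega$ with speed $\sqrt2|u|$. For a random gate it ends nearly orthogonal to $Z$, and this is the bound $\tau_n/2$ recalled in the introduction. To gain the missing factor of two, we follow the positive matrix $U^\dagger e^{2aZ}U$, with $1/n\ll a\ll1$. In the symmetric space of positive matrices, two generic directions are opposite when seen from far away, that is, they have Tits distance $\pi$. The function $\Psi$ is a multiple of a Busemann function of this space (cf.\ \cite{BH}, Chapters II.9 and II.10). This geometry is the source of the argument, but the proof does not depend on it.

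\begin{lemma}\label{key}
Let $u$ drive (\ref{system}) to $U_f$ in time $t_f$, and let $a>0$. Let $\xi(t)=\diag(\xi_1,\dots,\xi_n)$ be a real, traceless, Lipschitz function with $\xi(0)=\xi(t_f)=aZ$. Then
\begin{equation}\label{keyineq}
\Psi(e^{aZ}U_f)+a\omega^2\leq\omega\int_0^{t_f}
\Big(\|\dot\xi\|_F^2+2\sum_{k=1}^{n-1}|u_k|^2\sinh^2(\xi_{k+1}-\xi_k)\Big)^{1/2}dt.
\end{equation}
Furthermore,
\begin{equation}\label{CB}
\Psi(e^{aZ}U_f)\geq a\omega^2-\tfrac12m(U_f).
\end{equation}
\end{lemma}

\begin{proof}
Put $G(t):=e^{\xi(t)}U(t)$. Then $\dot G=NG$ with $N=\dot\xi+e^{\xi}P(u)e^{-\xi}$. The Hermitian part $H:=\frac12(N+N^\dagger)$ is traceless and tridiagonal. Its diagonal is $\dot\xi$, and $H_{k+1,k}=u_k\sinh(\xi_{k+1}-\xi_k)$. So the integrand in (\ref{keyineq}) is $\|H\|_F$.

Let $G_k$ be the matrix of the first $k$ columns of $G$, and let $\Pi_k=G_k(G_k^\dagger G_k)^{-1}G_k^\dagger$ be the orthogonal projection onto their span. Differentiating $\log\det(G_k^\dagger G_k)$, we obtain $\frac12\frac d{dt}\log D_k(G)=\Tr(\Pi_kH)$. Since $\Tr H=0$, this gives
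\[
\frac d{dt}\Psi(G)=\Tr(YH),\qquad Y:=\sum_{k=1}^{n-1}\Pi_k-\frac{n-1}2\one.
\]
The projections are nested, so $Y$ has the eigenvalues $x_1,\dots,x_n$, and $\|Y\|_F=\omega$. Hence $\frac d{dt}\Psi(G)\leq\omega\|H\|_F$. By (\ref{sums}) we have $\Psi(G(0))=\Psi(e^{aZ})=-a\omega^2$, and (\ref{keyineq}) follows by integration.

By the Cauchy--Binet formula, $D_k(e^{aZ}U_f)$ is the sum of the squared moduli of the $k\times k$ minors in the first $k$ columns. Keeping only the minor in the last $k$ rows gives $D_k(e^{aZ}U_f)\geq e^{2a\omega^2p_k}|\Delta_k(U_f)|^2$. This proves (\ref{CB}).
\end{proof}

\begin{lemma}\label{chord}
If $\Psi(e^{aZ}U_f)\geq(1-2\eta)a\omega^2$, with $a>0$ and $\eta\geq0$, then
\[
T(U_f)\geq\frac a{\sinh a}\,(1-\sqrt\eta)\,\tau_n.
\]
\end{lemma}

\begin{proof}
We may assume $\eta<1$. Let a control satisfying (\ref{bound}) reach $U_f$ in time $t_f$, and put
\[
\nu:=\frac{\sqrt2\sinh a}{a\omega}=\frac\pi{\tau_n}\frac{\sinh a}a,\qquad\alpha:=\nu t_f.
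\]
We have to show that $\alpha\geq\pi(1-\sqrt\eta)$, so we may assume $\alpha<\pi$. Let $r(t):=\cos(\alpha/2)/\cos(\nu t-\alpha/2)\in(0,1]$. The point with polar coordinates $(r(t),\nu t)$ describes a chord of the unit circle, of length $2\sin(\alpha/2)$. Use (\ref{keyineq}) with $\xi=arZ$. Since $\sinh(ar)\leq r\sinh a$, we get
\[
2(1-\eta)a\omega^2\leq a\omega^2\int_0^{t_f}\left(\dot r^2+\nu^2r^2\right)^{1/2}dt=2a\omega^2\sin\frac\alpha2.
\]
On $[0,\pi/2]$ we have $1-\cos y\geq(2y/\pi)^2$. With $y=(\pi-\alpha)/2$, this gives $\eta\geq1-\sin(\alpha/2)\geq(1-\alpha/\pi)^2$.
\end{proof}

\begin{proposition}\label{lowerprop}
For every $U_f\in SU(n)$,
\[
\frac{T(U_f)}{\tau_n}\geq1-\frac76\left(\frac{3\,m(U_f)}{n(n^2-1)}\right)^{2/5}.
\]
In particular $T(S(\pi))=\tau_n$.
\end{proposition}

\begin{proof}
The quantity in parentheses is $\mu:=m(U_f)/(4\omega^2)$, and we may assume $\mu<1$. By (\ref{CB}), Lemma \ref{chord} applies with $\eta=\mu/a$. Use $a/\sinh a\geq1-a^2/6$. If $\mu>0$, the choice $a=\mu^{1/5}$ gives the result. If $\mu=0$, as is the case for $S(\pi)$, let $a\to0$.
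\end{proof}

\section{Synthesis by a complex symmetry}\label{upper}

\subsection{A family of trajectories to the final condition}

The solutions of (\ref{left}) are the Frenet frames of curves in $\mathbb{CP}^{n-1}$, and a linear map sends a curve to another curve. The next lemma is this classical fact in the form we need.

\begin{lemma}\label{dress}
Let $G(t)\in GL(n,\mathbb C)$ satisfy $\dot G=GP(v)$, with $v$ smooth and $G(0)$ upper triangular. Write $G=QR$ and $\beta_k:=R_{k+1,k+1}/R_{kk}$. Then there is a diagonal unitary $D(t)$ such that $W:=QD$ solves (\ref{left}) for a control with $|u_k|=\beta_k|v_k|$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{QdotQ}
Q^{-1}\dot Q=RP(v)R^{-1}-\dot RR^{-1}.
\end{equation}
The right hand side vanishes below the first subdiagonal, and its $(k+1,k)$ entry is $\beta_kv_k$. The left hand side is skew-Hermitian. Hence it equals $i\Theta+P(\tilde v)$, with $\Theta$ real diagonal and $\tilde v_k=\beta_kv_k$. The matrix $Q(0)$ is unitary and triangular, hence diagonal. Define $D$ by $\dot D=-i\Theta D$ and $D(0)=Q(0)^{-1}$. Then $W(0)=\one$ and $W^{-1}\dot W=D^{-1}P(\tilde v)D$.
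\end{proof}

Now fix $U_f\in SU(n)$ with $\rho:=\rho(U_f)<\infty$, and take $L$ from (\ref{LU}). Let $g$ be the upper triangular matrix obtained from $MLM$ by scaling each column to unit length. Then $gM$ is equal to $U_f$ times an upper triangular matrix, and $\Gamma:=g^\dagger g$ satisfies
\begin{equation}\label{Gamma}
\Gamma_{jj}=1\quad(1\leq j\leq n),\qquad\det\Gamma=e^{-\rho}.
\end{equation}
Consider
\begin{equation}\label{family}
G(\theta,\varphi):=g\,e^{i\theta Z}S(\varphi),\qquad\theta\in[0,2\pi],\quad\varphi\in[0,\pi].
\end{equation}
For each $\theta$, apply Lemma \ref{dress} with $\varphi$ as time and $v_k=\frac12\sqrt{k(n-k)}$. Since $e^{i\theta Z}S(\pi)$ is $M$ times a diagonal matrix, $G(\theta,\pi)$ is $U_f$ times an upper triangular matrix. Therefore $W(\pi)$ is $U_f$ times a diagonal matrix, which has determinant one. By Lemma \ref{diagonal},
\begin{equation}\label{Tell}
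T(U_f)\leq\ell(\theta)+\frac{7\tau_n}n,\qquad
\ell(\theta):=\frac{\tau_n}\pi\int_0^\pi\Big(\sum_{k=1}^{n-1}p_k\beta_k(\theta,\varphi)^2\Big)^{1/2}d\varphi,
\end{equation}
where $\ell(\theta)$ is the length of the control.

The factors $\beta_k$ can be large. Let $\lambda_1\geq\dots\geq\lambda_n$ be the eigenvalues of $\Gamma$. The $n$ numbers $\lambda_1/2,\lambda_1/2,\lambda_2,\dots,\lambda_{n-1}$ have sum at most $n$. So their product, which is $e^{-\rho}\lambda_1/(4\lambda_n)$, is at most one. This gives the rough bound
\begin{equation}\label{rough}
\beta_k\leq\sqrt{\lambda_1/\lambda_n}\leq2e^{\rho/2}.
\end{equation}

\subsection{The average length}

We regard $(\theta,\varphi)$ as coordinates on a sphere, whose meridians are the above trajectories. The integrand in (\ref{Tell}) defines a conformal metric on this sphere. We shall see that its area does not depend on $g$, and is distributed almost as for $g=\one$. The length-area method (cf.\ \cite{Ahlfors}, Chapter 4) then gives a short meridian.

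Put $s:=\log\tan(\varphi/2)\in\mathbb R$, so that $d\varphi=\sech s\,ds$. Denote by $\langle\cdot\rangle$ the average over $\theta\in[0,2\pi]$, and define
\[
F(s):=\frac1{\omega^2}\langle\Psi(G)\rangle,\qquad
q(s):=\sech^2s\sum_{k=1}^{n-1}p_k\langle\beta_k^2\rangle.
\]
By the concavity of the square root,
\begin{equation}\label{avg}
\langle\ell\rangle\leq\frac{\tau_n}\pi\int_{\mathbb R}\sqrt{q(s)}\,ds.
\end{equation}
Since $\Psi(G)$ is smooth on $[0,2\pi]\times[0,\pi]$, the limits $F(\pm\infty)$ exist, and $F'(s)=O(e^{-|s|})$.

\begin{lemma}\label{F}
With $\delta:=6\rho/n^2$, we have
\[
\text{(i)}\ \ q=\sech^2s+F'',\qquad\text{(ii)}\ \ F\leq0,\qquad\text{(iii)}\ \ F(-\infty)+F(+\infty)\geq-\delta.
\]
\end{lemma}

\begin{proof}
(i) This comes from the infinitesimal Pl\"ucker formula (\cite{GH}, Chapter 2, Section 4), whose proof we recall. Let $z:=e^{s+i\theta}$. Let $h_1,\dots,h_n$ be the columns of $ge^{zJ}$, and let $\hat R$ be its triangular factor. The $h_j$'s are holomorphic in $z$, with $h_j'=\sqrt{j(n-j)}\,h_{j+1}$ for $j<n$. For $f:=h_1\wedge\dots\wedge h_k$ we get $|f|^2=D_k(ge^{zJ})$ and
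\[
f'=\sqrt{k(n-k)}\;h_1\wedge\dots\wedge h_{k-1}\wedge h_{k+1}.
\]
The component $f'_\perp$ of $f'$ orthogonal to $f$ has norm $\sqrt{k(n-k)}\,\hat R_{11}\cdots\hat R_{k-1,k-1}\hat R_{k+1,k+1}$. Hence
\begin{equation}\label{plucker}
\partial_z\partial_{\bar z}\log D_k(ge^{zJ})=\frac{|f'_\perp|^2}{|f|^2}=k(n-k)\frac{\hat R_{k+1,k+1}^2}{\hat R_{kk}^2}.
\end{equation}
By (\ref{gauss}) and $[Z,J]=J$, the matrix $G(\theta,\varphi)$ is $ge^{zJ}$ times an upper triangular matrix whose diagonal entries have moduli $(1+|z|^2)^{x_j}$. So
\[
D_k(G)=\frac{D_k(ge^{zJ})}{(1+|z|^2)^{k(n-k)}},\qquad
\beta_k=(1+|z|^2)\frac{\hat R_{k+1,k+1}}{\hat R_{kk}}.
\]
We have $\partial_z\partial_{\bar z}\log(1+|z|^2)=(1+|z|^2)^{-2}$, as well as $\partial_s^2+\partial_\theta^2=4|z|^2\partial_z\partial_{\bar z}$ and $4|z|^2(1+|z|^2)^{-2}=\sech^2s$. Thus (\ref{plucker}) becomes
\[
(\partial_s^2+\partial_\theta^2)\log D_k(G)=k(n-k)(\beta_k^2-1)\sech^2s.
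\]
The function $D_k(G)$ is $2\pi$-periodic in $\theta$. Averaging over $\theta$, summing over $k$ and dividing by $2\omega^2$ gives (i).

(ii) Let $S_k$ be the matrix of the first $k$ columns of $S(\varphi)$. Then $D_k(G)=\det(S_k^\dagger e^{-i\theta Z}\Gamma e^{i\theta Z}S_k)$. The average of $e^{-i\theta Z}\Gamma e^{i\theta Z}$ is the diagonal part of $\Gamma$, which is $\one$ by (\ref{Gamma}). Since $\log\det$ is concave on positive matrices, $\langle\log D_k(G)\rangle\leq\log\det(S_k^\dagger S_k)=0$.

(iii) The number $D_k(G(\theta,0))$ is the principal minor of $\Gamma$ on the first $k$ indices, and $D_{n-k}(G(\theta,\pi))$ is the complementary principal minor. By Fischer's inequality their product is at least $\det\Gamma=e^{-\rho}$. Summing over $k$, we get $F(-\infty)+F(+\infty)\geq-(n-1)\rho/(2\omega^2)\geq-\delta$.
\end{proof}

\begin{proposition}\label{length}
If $\rho\leq n^2$, then
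\[
\frac{\langle\ell\rangle}{\tau_n}\leq1+\frac{2\sqrt{\rho\log n}}n+\frac1n.
\]
\end{proposition}

\begin{proof}
If $\rho=0$, then $g=\one$ and $\ell=\tau_n$. Assume $\rho>0$. For a number $s_0>0$ to be chosen, put $s_1:=s_0+n^3-1$ and
\[
w(s):=\begin{cases}\cosh s,&|s|\leq s_0,\\ \cosh s_0+(|s|-s_0)\sinh s_0,&|s|\geq s_0.\end{cases}
\]
The function $w$ is convex, has a Lipschitz derivative, and satisfies $w\leq\cosh s$. We use the three parts of Lemma \ref{F}, integrating by parts twice:
\[
\int_{\mathbb R}qw\,ds\leq\int_{\mathbb R}\sech s\,ds+\Big[F'w-Fw'\Big]_{-\infty}^{+\infty}+\int_{\mathbb R}Fw''\,ds\leq\pi+\delta\sinh s_0.
\]
For $|s|\geq s_0$ we have $w(s)\geq(1+|s|-s_0)\sinh s_0$, and so
\[
\int_{-s_1}^{s_1}\frac{ds}w\leq\pi+\frac{6\log n}{\sinh s_0}.
\]
By (\ref{rough}), $\sqrt q\leq4e^{\rho/2-|s|}$. Hence the integral of $\sqrt q$ over $|s|\geq s_1$ is at most $8e^{n^2/2-n^3+1}\leq1/n$. On $[-s_1,s_1]$ we use $2\sqrt q\leq qw+1/w$. Altogether,
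\[
\int_{\mathbb R}\sqrt q\,ds\leq\pi+\frac\delta2\sinh s_0+\frac{3\log n}{\sinh s_0}+\frac1n.
\]
Choose $\sinh^2s_0=6\log n/\delta$. The two middle terms then add up to $\sqrt{6\delta\log n}=6\sqrt{\rho\log n}/n$, and the claim follows from (\ref{avg}).
\end{proof}

We can now put the two bounds together.

\begin{theorem}\label{main}
Let $n\geq2$, and let $U_f\in SU(n)$ satisfy $\rho:=\rho(U_f)\leq n^2$. Then
\[
1-2\left(\frac\rho{n^2}\right)^{2/5}\leq\frac{T(U_f)}{\tau_n}\leq1+2\left(\frac{\rho\log n}{n^2}\right)^{1/2}+\frac8n.
\]
The upper bound is met by the control obtained from (\ref{family}), for some $\theta$, together with a diagonal correction. In particular, $T(U_f)=(1+o(1))\tau_n$ along every sequence of gates with $\rho(U_f)=o(n^2/\log n)$.
\end{theorem}

\begin{proof}
The lower bound follows from Proposition \ref{lowerprop} and Lemma \ref{mrho}, because $\frac76\cdot3^{2/5}<2$. For the upper bound, take $\theta$ with $\ell(\theta)\leq\langle\ell\rangle$, and use (\ref{Tell}) and Proposition \ref{length}.
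\end{proof}

\section{Typical and arbitrary final conditions}\label{typical}

We show that the hypothesis of Theorem \ref{main} holds for most gates, and at some point very close to any given gate. The next lemma is a simple instance of the smoothed analysis of Gaussian elimination of Sankar, Spielman and Teng \cite{SST}. Let $\mathcal G$ be an $n\times n$ matrix of independent complex Gaussian variables with density $\pi^{-1}e^{-|z|^2}$.

\begin{lemma}\label{smooth}
Let $B:=B_0+\sigma\mathcal G$, where $B_0$ is any fixed matrix and $\sigma>0$. With probability at least $1-2/n$, the matrix $B$ is invertible,
\[
\|\mathcal G\|\leq n^{3/2}\qquad\text{and}\qquad\rho(B)\leq2n\log\frac{n\|B\|}\sigma.
\]
\end{lemma}

\begin{proof}
The mean of $\|\mathcal G\|_F^2$ is $n^2$, so the first inequality fails with probability at most $1/n$. Let $C_j$ be the upper left $j\times j$ block of $MB$. Almost surely all the $C_j$'s are invertible, and we can write $MB=Lb$. The column $Le_j$ is a combination of the first $j$ columns of $MB$, and its first $j$ entries are $0,\dots,0,1$. The vector of coefficients is therefore $y:=C_j^{-1}e_j$, and $|Le_j|\leq\|B\|\,|y|$.

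The unit vector $y/|y|$ is annihilated by the first $j-1$ rows of $C_j$, which determine it up to a phase. Its product with the last row has modulus $1/|y|$. Given the first $j-1$ rows, $1/|y|$ is thus distributed as $|c+\sigma\mathcal G_{11}|$ for a constant $c$. The Gaussian density is at most $1/\pi$, so $1/|y|<\sigma/n$ has probability at most $n^{-2}$. A union bound over $j$ completes the proof.
\end{proof}

For $m$ one can compute the exact distribution.

\begin{lemma}\label{gamma}
If $U$ is Haar distributed in $U(n)$ or in $SU(n)$, then $m(U)$ is distributed as a sum of $n(n-1)/2$ independent exponential variables of mean one. Consequently,
\[
\mathbb P\big(m(U)\geq y\big)\leq2^{n(n-1)/2}e^{-y/2}.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{appgamma}.
\end{proof}

\begin{theorem}\label{haar}
Let $U_f$ be Haar distributed in $SU(n)$. If $n\geq13$, then, with probability at least $1-3/n$,
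\begin{equation}\label{haar1}
1-\frac2{n^{2/5}}\leq\frac{T(U_f)}{\tau_n}\leq1+\frac{6\log n}{\sqrt n}.
\end{equation}
Moreover, for all $n\geq2$ and $0<\eta<1$,
\begin{equation}\label{haar2}
\mathbb P\big(T(U_f)\leq(1-\eta)\tau_n\big)\leq2^{n(n-1)/2}\exp\Big(-\frac{\eta^{5/2}}9\,n(n^2-1)\Big).
\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{lowerprop}, the event in (\ref{haar2}) implies
\[
m(U_f)\geq\frac13\left(\frac{6\eta}7\right)^{5/2}n(n^2-1)\geq\frac29\,\eta^{5/2}n(n^2-1).
\]
So (\ref{haar2}) follows from Lemma \ref{gamma}. For $\eta=2n^{-2/5}$, its right hand side is at most $e^{-(n^2-1)/4}\leq1/n$.

The unitary factor in $\mathcal G=QR$ is Haar distributed in $U(n)$, and $\rho(Q)=\rho(\mathcal G)$. Scalar factors do not affect $\rho$, so $\rho(U_f)$ has the same distribution. By Lemma \ref{smooth} with $B_0=0$ and $\sigma=1$, we have $\rho(U_f)\leq5n\log n$ with probability at least $1-2/n$. For $n\geq13$ this is at most $n^2$, and Theorem \ref{main} gives the upper bound in (\ref{haar1}).
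\end{proof}

Thus, for fixed $\eta$, the reachable set has measure $e^{-cn^3}$ or less at time $(1-\eta)\tau_n$, for some $c>0$ and all large $n$, and it fills almost all of the group at time $(1+\eta)\tau_n$.

We turn to arbitrary gates. The minimum time for an error $\varepsilon$ is
\[
T_\varepsilon(U_f):=\inf\{T(V):V\in SU(n),\ \|V-U_f\|\leq\varepsilon\}.
\]

\begin{lemma}\label{dense}
Let $n\geq3$ and $0<\varepsilon\leq1$. For every $U_f\in SU(n)$ there is $V\in SU(n)$ with $\|V-U_f\|\leq\varepsilon$ and $\rho(V)\leq18\,n\log(n/\varepsilon)$.
\end{lemma}

\begin{proof}
Put $\kappa:=\varepsilon^2/(16n^3)$ and $\sigma:=\kappa n^{-3/2}$. By Lemma \ref{smooth} there is a matrix $B=QR$ with $\|B-U_f\|\leq\kappa$ and
\[
\rho(Q)=\rho(B)\leq2n\log\left(32\,n^{11/2}\varepsilon^{-2}\right)\leq18\,n\log(n/\varepsilon).
\]
The singular values of $B$ lie in $[1-\kappa,1+\kappa]$. Hence
\[
\|R-\one\|_F^2=\|B\|_F^2-2\Tr R+n\leq n\left((1+\kappa)^2-2(1-\kappa)+1\right)\leq5n\kappa,
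\]
and $\|Q-U_f\|\leq\|R-\one\|+\kappa\leq3\sqrt{n\kappa}$. Let $V$ be obtained by dividing the last column of $Q$ by $\det Q$. Then $V\in SU(n)$ and $\rho(V)=\rho(Q)$. Since $|\det Q-1|\leq n\|Q-U_f\|$, we get $\|V-U_f\|\leq3(n+1)\sqrt{n\kappa}\leq\varepsilon$.
\end{proof}

A small error can make $m$ infinite, so Proposition \ref{lowerprop} does not apply directly to approximations of a gate. However, a small error can only spoil a small fraction of the singular values of the corner blocks, and the lower bound survives. This holds even if the error is small only on average over the initial states.

\begin{proposition}\label{robust}
Let $U_n\in U(n)$ satisfy $m(U_n)\leq n^2$, and let $V_n\in SU(n)$ satisfy $\|V_n-U_n\|_F^2=o(n)$. Then $T(V_n)\geq(1-o(1))\tau_n$.
\end{proposition}

\begin{proof}
See Appendix \ref{approbust}.
\end{proof}

\begin{theorem}\label{all}
Let $0<\varepsilon\leq1$ and $18\log(n/\varepsilon)\leq n$. Then, for every $U_f\in SU(n)$,
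\begin{equation}\label{all1}
\frac{T_\varepsilon(U_f)}{\tau_n}\leq1+9\left(\frac{\log n\,\log(n/\varepsilon)}n\right)^{1/2}+\frac8n.
\end{equation}
If $\varepsilon_n\to0$ and $\log(1/\varepsilon_n)=o(n/\log n)$, then
\[
\sup_{U_f\in SU(n)}T_{\varepsilon_n}(U_f)=(1+o(1))\tau_n,
\]
and $T_{\varepsilon_n}(U_f)/\tau_n\to1$ in probability for Haar distributed $U_f$.
\end{theorem}

\begin{proof}
The first hypothesis excludes $n=2$. Applying Theorem \ref{main} to the gate $V$ of Lemma \ref{dense} gives (\ref{all1}), and hence the upper bounds in the other two statements. By Proposition \ref{robust}, the infimum of $T_{\varepsilon_n}$ over the set $\{m\leq n^2\}$ is at least $(1-o(1))\tau_n$. By Lemma \ref{gamma}, the measure of this set tends to one.
\end{proof}

\section{The distribution of power in optimal controls}\label{profile}

So far we have used (\ref{keyineq}) only with $\xi$ proportional to $Z$. For a control which is nearly optimal, that choice nearly gives equality. By varying $\xi$ we then get information on the control.

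\begin{theorem}\label{power}
Let $U_n\in SU(n)$ satisfy $m(U_n)=o(n^3)$. For each $n$, let $u$ be a control satisfying (\ref{bound}) which drives (\ref{system}) to $U_n$ in a time $t_n\leq(1+o(1))\tau_n$. Then, for any fixed $0\leq y_1<y_2\leq1$,
\[
\lim_{n\to\infty}\sum_{k=1}^{n-1}\left|\frac1{(y_2-y_1)t_n}\int_{y_1t_n}^{y_2t_n}|u_k|^2dt-\frac{6k(n-k)}{n(n^2-1)}\right|=0.
\]
\end{theorem}

By Theorem \ref{main} and Lemma \ref{mrho}, this applies to all the time optimal controls for gates with $\rho=o(n^2/\log n)$, and therefore for typical gates.

\begin{proof}
We use the variable $\varphi:=\pi t/t_n\in[0,\pi]$, and denote by a prime the derivative with respect to it. Fix $f\in C^1[0,\pi]$ with $f(0)=f(\pi)=0$. Put
\[
I_k:=\int_0^\pi f(\varphi)\sin\varphi\,\left(|u_k|^2-p_k\right)d\varphi.
\]
It is enough to show that $\sum_k|I_k|\to0$. In fact, the functions $f\sin\varphi$ are dense in $L^1[0,\pi]$, and $\sum_k\big||u_k|^2-p_k\big|\leq2$. Below, $C$ denotes constants which depend only on $f$.

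Let $\sigma_k:=-\operatorname{sign}I_k$, and let $\zeta$ be the traceless diagonal matrix with $\zeta_{k+1}-\zeta_k=\sigma_k$. By (\ref{sums}), and because $|\zeta_j-\zeta_l|\leq|j-l|$,
\[
\Tr(Z\zeta)=\omega^2\sum_k\sigma_kp_k,\qquad
\|\zeta\|_F^2=\frac1n\sum_{j<l}(\zeta_j-\zeta_l)^2\leq\omega^2.
\]
Fix $0<\gamma<\pi/4$, and let $r(\varphi):=\sin\gamma/\sin(\varphi\pm\gamma)$, with the upper sign for $\varphi\leq\pi/2$ and the lower sign otherwise. This is the polar equation of the broken line through $(1,0)$, $(0,\tan\gamma)$ and $(-1,0)$. With $\lambda:=(r'^2+r^2)^{1/2}$, we have
\begin{equation}\label{broken}
\int_0^\pi\lambda\,d\varphi=\frac2{\cos\gamma},\qquad\lambda\geq\sin\gamma,\qquad
\frac r\lambda=\sin(\varphi\pm\gamma),\qquad\frac{r'}\lambda=-\cos(\varphi\pm\gamma).
\end{equation}

Choose $a=a_n\to0$ so slowly that $m(U_n)/(a\omega^2)\to0$. Apply Lemma \ref{key} with $\xi:=a(rZ+\gamma^{3/2}f\zeta)$. The differences $\xi_{k+1}-\xi_k$ tend to zero uniformly, so $\sinh$ may be replaced by its argument, up to a factor $1+o(1)$. Also $2(t_n/\pi)^2\leq(1+o(1))\omega^2$. Dividing (\ref{keyineq}) by $a\omega^2$ and using (\ref{CB}), we obtain
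\[
2-o(1)\leq\int_0^\pi\sqrt\Sigma\,d\varphi,\qquad
\Sigma:=\frac{\|r'Z+\gamma^{3/2}f'\zeta\|_F^2}{\omega^2}+\sum_k|u_k|^2\left(r+\gamma^{3/2}f\sigma_k\right)^2.
\]
Expanding the squares and using (\ref{bound}),
\[
\Sigma\leq\lambda^2+2\gamma^{3/2}\sum_k\sigma_k\left(r'f'p_k+rf|u_k|^2\right)+C\gamma^3.
\]
Now use $\sqrt\Sigma\leq\lambda+(\Sigma-\lambda^2)/(2\lambda)$ and (\ref{broken}). This gives
\[
\int_0^\pi\sqrt\Sigma\,d\varphi\leq2+\gamma^{3/2}\sum_k\sigma_k\int_0^\pi\left(-f'\cos\varphi\;p_k+f\sin\varphi\,|u_k|^2\right)d\varphi+C\gamma^2.
\]
After an integration by parts, the last integral is $I_k$. Therefore $\gamma^{3/2}\sum_k|I_k|\leq C\gamma^2+o(1)$. Let $n\to\infty$ and then $\gamma\to0$.
\end{proof}

\section{Conclusions}\label{concl}

The results of section \ref{upper} give the following procedure. Given $U_f$, compute the factorization (\ref{LU}) and the number $\rho$. If $\rho$ is too large, first replace $U_f$ by a nearby gate, as in Lemma \ref{dense}. Form the matrix $g$, and orthonormalize the columns of $ge^{i\theta Z}S(\varphi)$ for $0\leq\varphi\leq\pi$. The control is read from (\ref{QdotQ}), as in Lemma \ref{dress}. It is played backwards, rescaled so that $|u|=1$, and combined with the diagonal correction of Lemma \ref{diagonal}. The only parameter to be searched for is the angle $\theta$, in place of the $n^2-1$ parameters of the Maximum Principle. When $\rho=o(n^2/\log n)$, most values of $\theta$ will do. In fact, $\ell(\theta)\geq(1-o(1))\tau_n$ for every $\theta$, by (\ref{Tell}) and Theorem \ref{main}, while the average of $\ell$ is at most $(1+o(1))\tau_n$.

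The condition on $\rho$ in Theorem \ref{main} is the right one, up to the logarithm.

\begin{example}
Let $0<\varphi<\pi$ and $y:=\cot(\varphi/2)$. A calculation for $n=2$ shows that $S(\varphi)$ is $e^{yJ^\dagger}S(\pi)$ times an upper triangular matrix. So for $U_f=S(\varphi)$ we have $L=Me^{yJ^\dagger}M=e^{yJ}$. Since $\|J\|\leq n/2$,
\[
\rho(S(\varphi))\leq yn^2,\qquad\text{while}\qquad
\frac{T(S(\varphi))}{\tau_n}\leq\frac\varphi\pi=1-\frac2\pi\arctan y.
\]
Hence no condition of the form $\rho\leq yn^2$, with $y>0$ fixed, can imply $T=(1+o(1))\tau_n$.
\end{example}

The rotation $S(\varphi)$ has a classical counterpart. The incompressible generalized flow of least action which reverses an interval is the projection of a rotating sphere; see Brenier \cite{Brenier}, and Rahman, Vir\'ag and Vizer \cite{RVV} for the relation with sorting networks. The parabola in Theorem \ref{power} is the kinetic energy density of that flow. In the quantum system the same profile appears for typical gates, although their transition probabilities bear no resemblance to those of a reversal.

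The exact diameter of $SU(n)$ remains open. By \cite{Clements}, every gate is the product of a diagonal matrix and of $n$ layers, each made of two level unitaries on disjoint pairs of adjacent levels. After the diagonal factors have been moved to one end, each layer has length at most $\frac\pi2\sqrt{n/2}$. Together with Lemma \ref{diagonal} and Proposition \ref{lowerprop}, this gives
\[
\tau_n\leq\sup_{U_f\in SU(n)}T(U_f)\leq(\sqrt3+o(1))\tau_n.
\]
By Theorem \ref{all}, a constant larger than one could only be detected by asking for an error below $e^{-cn/\log n}$, for some $c>0$. Our construction also needs complex controls, and it bounds only the Euclidean norm of $u$. It does not settle the cases of real controls or of a separate bound on each $|u_k|$.

\appendix
\section*{APPENDIX}

\section{Proof of Lemma \ref{gamma}}\label{appgamma}

The statement can be deduced from the Gindikin--Karpelevich formula (\cite{Helgason}, Chapter IV). We give a direct proof, which removes one column at a time, in the spirit of the recursive description of $SU(n)$ in Theorem 1 of \cite{ADS}.

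Scalar factors do not affect $m$, so we may work in $U(n)$. For $n=1$ we have $m=0$. Let $n\geq2$ and let $h$ be the first column of $U$. Almost surely $h_n\neq0$. Let $\mathcal E_k$ be the span of the last $k$ standard basis vectors, and let $h^{(k)}$ be the projection of $h$ onto $\mathcal E_k$. Choose an orthonormal basis of $h^\perp$, depending only on $h$, whose last $k-1$ vectors span $\mathcal E_k\cap h^\perp$ for every $k$. In this basis the other columns of $U$ form a matrix $U'$, which is Haar distributed in $U(n-1)$ and independent of $h$.

The number $|\Delta_k(U)|$ is the modulus of the determinant of the inner products between the first $k$ columns of $U$ and any orthonormal basis of $\mathcal E_k$. Take the basis formed by $h^{(k)}/|h^{(k)}|$ and the above basis of $\mathcal E_k\cap h^\perp$. The first column of the determinant is then $(|h^{(k)}|,0,\dots,0)$. So $|\Delta_k(U)|=|h^{(k)}|\,|\Delta_{k-1}(U')|$, with $\Delta_0:=1$, and
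\[
m(U)=m(U')-\sum_{k=1}^{n-1}\log|h^{(k)}|^2.
\]
The vector $(|h_1|^2,\dots,|h_n|^2)$ is uniform on the simplex. Its partial sums $|h^{(k)}|^2$ are therefore distributed as $n-1$ independent uniform variables on $[0,1]$, arranged in increasing order. Minus the logarithm of such a variable is exponential of mean one, and the first claim follows by induction. It implies that $e^{m/2}$ has mean $2^{n(n-1)/2}$, and Markov's inequality gives the second claim.

\section{Proof of Proposition \ref{robust}}\label{approbust}

We drop the index $n$. Choose $\varepsilon\to0$ with $\varepsilon\geq1/n$ and $\|V-U\|_F^2\leq\varepsilon^2n$, and take $n$ so large that $\varepsilon<1/4$. Fix $a>0$.

Let $C_k(U)$ be the lower left $k\times k$ block of $U$, and let $m_k:=-\log|\Delta_k(U)|^2$. All the singular values of $C_k(U)$ are at most one, so at most $m_k/\log(1/(4\varepsilon))$ of them are smaller than $2\sqrt\varepsilon$. At most $\varepsilon n$ singular values of $C_k(V)-C_k(U)$ are larger than $\sqrt\varepsilon$. Hence $|C_k(V)y|\geq\sqrt\varepsilon\,|y|$ for all $y$ in a subspace $\mathcal Y\subseteq\mathbb C^k$ of codimension
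\[
d_k\leq\frac{m_k}{\log(1/(4\varepsilon))}+\varepsilon n.
\]
Since $\sum_km_k\leq n^2$, we have $\sum_kd_k=o(n^2)$.

Let $s_1\geq\dots\geq s_k$ be the singular values of the matrix of the first $k$ columns of $e^{aZ}V$. Take $i\leq k-d_k$. The vectors $y\in\mathcal Y$ for which $C_k(V)y$ vanishes outside its last $i+d_k$ entries form a subspace of dimension at least $i$. On the last $i+d_k$ rows, the diagonal entries of $Z$ are at least $x_{n+1-i}-d_k$. The max-min principle gives
\[
s_i\geq\sqrt\varepsilon\,e^{a(x_{n+1-i}-d_k)}.
\]
For the other $d_k$ indices we use $s_i\geq e^{ax_1}\geq e^{a(x_{n+1-i}-n)}$. Multiplying these inequalities and using (\ref{sums}), we get
\[
\frac12\log D_k(e^{aZ}V)\geq a\omega^2p_k-\frac n2\log\frac1\varepsilon-2and_k.
\]
Summing over $k$,
\[
\Psi(e^{aZ}V)\geq a\omega^2-\frac{n^2}2\log n-2an\sum_kd_k=(1-o(1))a\omega^2.
\]
By Lemma \ref{chord}, $\liminf T(V)/\tau_n\geq a/\sinh a$. Since $a>0$ is arbitrary, the proposition follows.

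\begin{thebibliography}{99}

\bibitem{AC} A. Agrachev and T. Chambrion, An estimation of the controllability time for single-input systems on compact Lie groups, {\it ESAIM Control Optim. Calc. Var.} 12 (2006), 409--441.

\bibitem{Ahlfors} L. V. Ahlfors, {\it Conformal Invariants}, McGraw-Hill, 1973.

\bibitem{AD} F. Albertini and D. D'Alessandro, On symmetries in time optimal control, sub-Riemannian geometries and the K-P problem, arXiv:1606.09280.

\bibitem{ADS} F. Albertini, D. D'Alessandro and B. Sheller, Sub-Riemannian geodesics on $SU(n)/S(U(n-1)\times U(1))$ and optimal control of three level quantum systems, arXiv:1803.06687; {\it IEEE Trans. Automat. Control} 65 (2020), 1176--1191.

\bibitem{BCG} U. Boscain, T. Chambrion and J.-P. Gauthier, On the K+P problem for a three-level quantum system: optimality implies resonance, {\it J. Dynam. Control Systems} 8 (2002), 547--572.

\bibitem{BC} U. Boscain and G. Charlot, Resonance of minimizers for $n$-level quantum systems with an arbitrary cost, {\it ESAIM Control Optim. Calc. Var.} 10 (2004), 593--614.

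\bibitem{BR} U. Boscain and F. Rossi, Invariant Carnot--Carath\'eodory metrics on $S^3$, $SO(3)$, $SL(2)$ and lens spaces, {\it SIAM J. Control Optim.} 47 (2008), 1851--1878.

\bibitem{Brenier} Y. Brenier, The least action principle and the related concept of generalized flows for incompressible perfect fluids, {\it J. Amer. Math. Soc.} 2 (1989), 225--255.

\bibitem{BH} M. R. Bridson and A. Haefliger, {\it Metric Spaces of Non-Positive Curvature}, Springer, 1999.

\bibitem{CDEL} M. Christandl, N. Datta, A. Ekert and A. J. Landahl, Perfect state transfer in quantum spin networks, {\it Phys. Rev. Lett.} 92 (2004), 187902.

\bibitem{Clements} W. R. Clements, P. C. Humphreys, B. J. Metcalf, W. S. Kolthammer and I. A. Walmsley, Optimal design for universal multiport interferometers, {\it Optica} 3 (2016), 1460--1465.

\bibitem{CS} R. J. Cook and B. W. Shore, Coherent dynamics of $N$-level atoms and molecules. III. An analytically soluble periodic case, {\it Phys. Rev. A} 20 (1979), 539--544.

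\bibitem{Fang} H. Fang, Sharp typical distance and exponential small-ball bounds in one-step-cliff Nielsen geometry, arXiv:2609.09642.

\bibitem{GH} P. Griffiths and J. Harris, {\it Principles of Algebraic Geometry}, Wiley, 1978.

\bibitem{Helgason} S. Helgason, {\it Groups and Geometric Analysis}, Academic Press, 1984.

\bibitem{LABR} J. Lee, C. Arenz, D. Burgarth and H. Rabitz, An upper bound on the time required to implement unitary operations, arXiv:1905.11482.

\bibitem{LARR} J. Lee, C. Arenz, H. Rabitz and B. Russell, Dependence of the quantum speed limit on system size and control complexity, arXiv:1803.00027.

\bibitem{RVV} M. Rahman, B. Vir\'ag and M. Vizer, Geometry of permutation limits, {\it Combinatorica} 39 (2019), 933--960.

\bibitem{SST} A. Sankar, D. A. Spielman and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, {\it SIAM J. Matrix Anal. Appl.} 28 (2006), 446--476.

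\bibitem{SCG} A. A. Stepanenko, K. S. Chernova and M. A. Gorlach, Time-optimal transfer of the quantum state in long qubit arrays, arXiv:2501.11933.

\end{thebibliography}

\end{document}
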